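# From Strict to Practical Identifiability: A Finite-Sample Feldman–Hájek Theorem for Bounded Kernels with Noise and Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $n$ observations of one sample path, taken with Gaussian noise, reveal about the covariance function of a Gaussian process (GP). The motivating case is the mixed kernel of an infinitely wide Bayesian neural network. For every bounded kernel, every law of i.i.d. inputs and every $n\ge2$, we bound the Fisher information matrix and the symmetrized Kullback–Leibler divergence above and below by one explicit functional of the kernel integral operators. The ratio of the bounds is controlled by the signal-to-noise ratio alone, and it tends to one for fixed continuous kernels on a compact space. For bounded signal-to-noise ratios and comparable noise levels, the functional decides whether two sequences of models are indistinguishable, contiguous or perfectly separated, in any input dimension. It also gives, up to constants, the minimax risk for the coefficients of a finite mixture of known kernels, when the coefficients lie in a compact positive box. Maximum a posteriori (MAP) estimation attains this risk. Further consequences concern stratified designs and low-rank approximations.

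## 1 Introduction

A wide Bayesian neural network (BNN) reduces to a GP with a few hyperparameters, which describe its activations and weight priors [20, 25]. These hyperparameters are fitted to data and then interpreted. The interpretation is meaningful only if the data can tell different values apart.

Araújo and Gonçalves [1] raise this issue for a kernel that mixes a smooth activation with an angular one. They separate *strict* identifiability, meaning that different parameters give different kernels, from *practical* identifiability at a given sample size and input design. They examine the second notion through concentration heuristics and simulations. This leaves a basic question: given two kernels, an input distribution and a sample size, can the kernels be distinguished, and how accurately can their parameters be estimated?

This paper answers the question for all bounded kernels, under Gaussian noise and i.i.d. inputs. First, we show that one explicit functional determines the information in the data up to a factor controlled by the signal-to-noise ratio. No stationarity, smoothness, eigenvalue decay or input density is assumed. Second, for comparable noise levels and bounded signal-to-noise ratios, we deduce a dichotomy of Feldman–Hájek type in which the kernels and the dimension may change with $n$. Third, we show that independent stratified sampling brings no first-order gain for continuous kernels on a compact space, unless it changes the input distribution. Finally, we obtain MAP error bounds on compact parameter sets and determine the rank that a faithful low-rank model needs.

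Section 2 states the general theorem. Section 3 treats identifiability and input designs, and Section 4 treats estimation and low-rank approximation. Section 5 concludes. Full proofs are in Appendix A.

### 1.1 Background and Related Work

Two Gaussian measures are either equivalent or singular [9, 10]. This theorem concerns an entire path, and it underlies the theory of which covariance parameters can be estimated on a fixed domain [22, 27]. It does not say what happens at a given sample size.

Quantitative results have been obtained for particular classes. Tang, Zhang and Banerjee [23] treat the Matérn kernel with a nugget. Qaqish, Banerjee and Li [17] obtain minimax rates for the Gaussian kernel. Castruccio [7] develops an efficiency theory for stationary fields whose spectral densities have power-law expansions. With noise and away from grids, that theory gives the order of the information about the leading spectral coefficient and leaves its constant to numerical computation. Chen et al. [8] study the identifiability of kernel mixtures and list convergence rates as a direction for future work. These results are asymptotic and in fixed dimension. Unlike our two-sided bound, several of them cover deterministic designs.

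The closest general comparison between Gram matrices and operators that we know is due to Minh [13]. It estimates regularized divergences between GPs from finite samples, with dimension-free additive errors. Practical identifiability requires the vanishing regularization $1/n$ and a *relative* error, because the directions of interest carry very little information. It also requires a second term, which accounts for confusion between signal and noise.

Several ingredients are borrowed. The first term of our functional is an operator analogue of Whittle's formula [24], built on the equivalent kernel [20, Section 7.1]. For prediction error, which involves a single inverse matrix, related comparisons appear in [14, 16]. Our lower bound adapts second-order influence functions and cross-fitting [15, 21]. We also use concentration for self-bounding functions [4, 19] and standard likelihood-ratio arguments [11, 26].

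## 2 Information in a noisy Gaussian process

### 2.1 Model: regression with random inputs

Let $(\mathcal X,\mu)$ be a probability space. A *model* is a pair $(K,\tau)$. Here $K(x,z)=\langle\varphi(x),\varphi(z)\rangle$ for a bounded measurable map $\varphi$ into a separable Hilbert space. The noise variance $\tau$ is a measurable function bounded away from $0$ and $\infty$. For $n\ge2$ we observe $X=(x_1,\dots,x_n)$ and
$$
y_i=f(x_i)+\sqrt{\tau(x_i)}\,\varepsilon_i,\qquad x_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,1),\quad f\sim\mathcal{GP}(0,K),
$$
where $f$ and all the $x_i,\varepsilon_i$ are independent. Write $P$ for the law of $(X,y)$. Given $X$, the covariance of $y$ is
$$
C=[K(x_i,x_j)]+\operatorname{diag}\tau(x_i).
$$

On a bounded input set, this includes the limiting BNN kernels
$$
K(x,x')=\sigma_b^2+\sigma_v^2\sum_m w_m\,\mathbb E[h_m(Z)h_m(Z')]
$$
of [1]. Here $(Z,Z')$ are Gaussian pre-activations with covariance $\sigma_a^2+\sigma_u^2x^\top x'$, and the $h_m$ are tanh, sigmoid, ReLU or LeakyReLU. We write $K_{\rm mix}$ for their reduced kernel. It gives weight $w$ to an arcsine component and weight $1-w$ to LeakyReLU with slope $\alpha$.

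### 2.2 Information functional and interpretation

Fix two *reference* models $(K,\tau)$ and $(K',\tau')$, possibly equal. A *perturbation* is a pair of bounded measurable functions, $\Delta$ on $\mathcal X^2$ and $\delta$ on $\mathcal X$. Define
$$
\Gamma=[\Delta(x_i,x_j)]+\operatorname{diag}\delta(x_i),\qquad
F(X)=\operatorname{tr}\big(C^{-1}\Gamma C'^{-1}\Gamma^\top\big).
$$
If the references coincide and $\Gamma$ is a derivative of $C$, then $\mathbb EF/2$ is the Fisher information in that direction. If $\Gamma=C-C'$, then $\mathbb EF/2$ equals
$$
J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P).
$$

We first normalize both noise variances to one. That is, we replace $K,K',\Delta,\delta$ by
$$
\frac{K(x,z)}{\sqrt{\tau(x)\tau(z)}},\qquad
\frac{K'(x,z)}{\sqrt{\tau'(x)\tau'(z)}},\qquad
\frac{\Delta(x,z)}{\sqrt{\tau(x)\tau'(z)}},\qquad
\frac{\delta(x)}{\sqrt{\tau(x)\tau'(x)}}.
$$
This leaves $F$ unchanged. Let $T,T'$ be the integral operators of the normalized kernels on $L^2(\mu)$, and identify $\Delta$ with its integral operator. Put $R=(I+nT)^{-1}$ and $R'=(I+nT')^{-1}$.

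With $\Sigma=\int\varphi\otimes\varphi\,d\mu$, the operator $S=I-R$ has the bounded kernel $n\langle\varphi(x),(I+n\Sigma)^{-1}\varphi(z)\rangle$. Hence $R$ inverts $I+nT$ pointwise on bounded functions, and $R\Delta R'$ is defined at every point of $\mathcal X^2$. Our functional is
$$
D_n^2=n^2\big\|R^{1/2}\Delta R'^{1/2}\big\|_{\rm HS}^2+n\int\rho^2\,d\mu,
\qquad \rho(x)=\delta(x)+(R\Delta R')(x,x). \tag{1}
$$

The first term measures the change in correlations. In the second, $R\Delta R'$ is the part of the perturbation that $n$ observations cannot resolve. That part acts as noise, so it can reinforce or cancel a change in the nugget.

### 2.3 The posterior variance parameter

Let $v_m(x)$ be the posterior variance of $f(x)$ after $m=\lfloor n/4\rfloor$ observations. Let $p$ be the larger, over the two references, of
$$
\operatorname*{ess\,sup}_x\ \mathbb E\,v_m(x)/\tau(x).
$$
If both references satisfy $K(x,x)\le B\tau(x)$, then $p\le B$.

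For fixed $\mu$ and fixed models with continuous kernels on a compact metric space, $p\to0$. To see this, partition $\mathcal X$ into finitely many cells on which $\mathbb E(f(x)-f(z))^2\le\eta$. If the cell of $x$ holds $N\ge1$ observations, their average estimates $f(x)$ with mean squared error at most $\eta+\sup\tau/N$. In every cell of positive mass, $N\to\infty$ in probability.

### 2.4 General comparison theorem

**Theorem 2.1 (Information in a random design).** *For all $\mu$, all reference models, all perturbations and all $n\ge2$,*
$$
\frac{D_n^2}{\kappa_n}\le \mathbb EF(X)\le D_n^2,
\qquad \kappa_n=\frac n{n-1}\Big(1+120\,p(1+p)^2\Big).
$$

**Proof sketch.** Draw responses $y,y'$ from the two references at the same inputs. We write down a bilinear form in the latent functions and noises whose conditional covariance with $y_iy_j'$ is $\Gamma_{ij}$. Its second moment is at most $D_n^2$, and its projection on the data has second moment $\mathbb EF$. For the lower bound, we approximate a companion form by an observable statistic, estimating the latent functions on held-out blocks. The error is orthogonal to both forms and is controlled by $p$. See Appendices A.1 and A.2.

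Neither the second term of (1) nor the dependence on $p$ can be removed. Split $\mathcal X$ into $N$ cells of equal mass. Let both references have $\tau=1$ and $K=B\,\mathbf 1\{\text{same cell}\}$, and let $N\to\infty$, so that $p\to B$. For the perturbation $(K,0)$, the first term of (1) tends to zero while $\mathbb EF\to nB^2/(1+B)^2$. For the perturbation $(0,1)$, we have $D_n^2/\mathbb EF\to(1+B)^2$.

## 3 Practical identifiability

### 3.1 Fisher information of the hyperparameters

Let $(K_\theta,\tau_\theta)$ be pointwise differentiable at $\theta\in\mathbb R^q$, with bounded derivatives. Let $\mathcal I_n(\theta)$ be the Fisher information matrix of $(X,y)$. Define the symmetric matrix $G_n(\theta)$ by $u^\top G_nu=D_n^2$, where both references are at $\theta$ and the perturbation is $(\partial_uK_\theta,\partial_u\tau_\theta)$. Applying Theorem 2.1 to each $u$ gives the following.

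**Corollary 3.1 (Whittle formula for bounded kernels).** *In the positive semidefinite order,*
$$
\frac{G_n(\theta)}{2\kappa_n}\preceq\mathcal I_n(\theta)\preceq\frac{G_n(\theta)}2 .
$$
*For a fixed continuous kernel on a compact metric space and any fixed $\mu$ and $\tau$, $\kappa_n\to1$.*

The error is relative in every direction. The bound therefore passes to the inverse matrix, when it exists, however nearly collinear the kernel components are.

As an example, take a continuous kernel on a compact space with eigenvalues $\lambda_j\sim Aj^{-s}$, $s>1$, and constant noise $\tau$. The information about its log-amplitude is
$$
\big(1+o(1)\big)\,\frac12\Big(\frac{nA}{\tau}\Big)^{1/s}\int_0^\infty\frac{du}{(1+u^s)^2}.
$$
Indeed, the first term of (1) is $\sum_j(n\lambda_j/(\tau+n\lambda_j))^2$. By (5) below, the second is at most $p\sum_jn\lambda_j/(\tau+n\lambda_j)=o(n^{1/s})$.

### 3.2 A finite-sample Feldman–Hájek theorem

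For two models, let $D_n(P,P')$ be given by (1), with these models as references and with perturbation $(K-K',\tau-\tau')$. Theorem 2.1 gives
$$
\frac{D_n^2(P,P')}{2\kappa_n}\le J(P,P')\le\frac{D_n^2(P,P')}2. \tag{2}
$$
A large divergence could in principle come from rare designs and be useless for testing. The next theorem rules this out.

**Theorem 3.2 (Dichotomy).** *Let $\mathcal X$, $\mu$ and both models depend arbitrarily on $n$. Assume that, for a fixed $\beta$ and all $x$,*
$$
\max\{K(x,x)+\tau(x),\,K'(x,x)+\tau'(x)\}\le\beta\min\{\tau(x),\tau'(x)\}.
$$
*Write $D_n=D_n(P_n,P_n')$. Then:*

1. *$\mathrm{TV}(P_n,P_n')\to0$ if and only if $D_n\to0$;*
2. *$P_n$ and $P_n'$ are mutually contiguous if and only if $D_n$ is bounded;*
3. *$\mathrm{TV}(P_n,P_n')\to1$ if and only if $D_n\to\infty$.*

For estimation we also need exponential bounds. Let $\bar D_n(P,P')$ be given by (1) with the same perturbation, but with both references equal to $(K+K',\tau+\tau')$.

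**Proposition 3.3 (Hellinger affinity).** *If both models satisfy $K(x,x)\le B\tau(x)$, then*
$$
1-\bar D_n^2\le\int\sqrt{dP\,dP'}\le\exp(-c_B\bar D_n^2),
$$
*where $c_B>0$ depends only on $B$.*

**Proof idea.** Deleting one observation decreases $F$, and the $n$ decrements sum to at most a constant times $F$. This gives the concentration over designs needed for both results. See Appendices A.3 and A.4.

### 3.3 Neural network kernels in arbitrary dimension

Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, and let $\tau$ be constant. A continuous rotation-invariant network kernel, of any depth and activation, has the form $K=\sum_ka_kP_k(x^\top x')$. Here $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. The eigenvalues are $a_k/N_k$, with multiplicity $N_k$, the dimension of the spherical harmonics of degree $k$.

For a direction $((\dot a_k),\dot\tau)$ with $\sum|\dot a_k|<\infty$, formula (1) reads
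$$
D_n^2=\sum_kN_k\Big(\frac{n\dot a_k}{\tau N_k+na_k}\Big)^2
+\frac n{\tau^2}\Big[\dot\tau+\sum_k\dot a_k\Big(\frac{\tau N_k}{\tau N_k+na_k}\Big)^2\Big]^2 .
$$
If $\sum a_k\le B\tau$, this gives the information within a factor depending only on $B$, for all $n$ and $d$ at once.

When $a_k$ and $\tau$ are of order one, the $k$th term is of order $\dot a_k^2\min\{N_k,n^2/N_k\}$. For fixed $k\ge1$ and $d\to\infty$, degree $k$ thus becomes informative, apart from its contribution to the nugget, at $n\gg d^{k/2}$. For $k=1$ this agrees with the $\sqrt d$ threshold known from linear regression [12].

### 3.4 Stratified input designs

**Proposition 3.4 (Limits of stratification).** *Let the inputs be random and independent of $f$ and $\varepsilon$, with a law that does not depend on $\theta$. Suppose that, for some $\gamma\ge1$,*
$$
\sum_i\operatorname{Law}(x_i)\le\gamma n\mu,\qquad
\sum_{i\ne j}\operatorname{Law}(x_i,x_j)\le\gamma n^2\mu\otimes\mu .
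$$
*Then $\mathbb EF\le\gamma D_n^2$. In particular, the Fisher information matrix of this design is at most $\gamma\kappa_n$ times that of i.i.d. sampling from $\mu$.*

The proof is in Appendix A.1. Independent draws from strata whose average law is $\mu$ have $\gamma=1$. A random Latin hypercube in $[0,1]^d$ has pair density at most $(n/(n-1))^d$, so $\gamma=(n/(n-1))^{d-1}$ works.

For a fixed continuous kernel on a compact space, neither design improves the information to first order in any direction. A gain requires changing $\mu$, for example by spreading the norms, or over-representing some pairs of inputs. This is consistent with the simulations in [1, 28]. Related increasing-domain results are in [2].

## 4 MAP estimation and low-rank approximation

Let $\pi$ be a continuous positive prior density on a compact set $\Theta$. Let $\hat\theta$ be a measurable global maximizer of the exact likelihood times $\pi$.

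### 4.1 General parametric families

**Theorem 4.1 (Resolution of MAP).** *Let $\Theta\subset\mathbb R^q$, $K_\theta(x,x)\le\beta$ and $1\le\tau_\theta\le\beta$. Let $\Lambda\ge2$ bound the diameter of $\Theta$, the ratio $\max\pi/\min\pi$, and the Lipschitz constants in $\theta$ of all $K_\theta(x,z)$ and $\tau_\theta(x)$. For every $\mu$ and $\theta$, with $P_\theta$-probability at least $1-2/n$,*
$$
\bar D_n^2(P_{\hat\theta},P_\theta)\le C_\beta\,q\log(n\Lambda).
$$
*Conversely, the two error probabilities of any test between $P_\theta$ and $P_{\theta'}$ sum to at least $1-\sqrt2\,\bar D_n(P_\theta,P_{\theta'})$.*

After rescaling $y$, this covers the six parameters of $K_{\rm mix}$ and the nugget, on compact subsets of their open range. For inputs in a ball of fixed radius, the constants do not depend on $d$.

### 4.2 Mixtures of known kernels

For mixtures the logarithm disappears. Let
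$$
K_\theta=\sum_{m=1}^M\theta_mK_m,\qquad \tau_\theta=\theta_0,\qquad
\Theta=[\theta_-,\theta_+]^{M+1},\quad 0<\theta_-<\theta_+,
$$
where the $K_m$ are known and $K_m(x,x)\le1$. Let $G=G_n(\theta_*)$, where $\theta_*$ is the center of $\Theta$.

**Theorem 4.2 (Minimax risk for mixtures).** *There is a constant $C_0$, depending only on $M,\theta_\pm$ and $\pi$, such that for all component kernels, all $\mu$, all $n\ge2$ and all $\xi\in\mathbb R^{M+1}$,*
$$
\frac{\xi^\top(I+G)^{-1}\xi}{C_0}
\le\inf_{\hat\psi}\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\psi-\xi^\top\theta)^2
\le\sup_{\theta\in\Theta}\mathbb E_\theta\big(\xi^\top(\hat\theta-\theta)\big)^2
\le C_0\,\xi^\top(I+G)^{-1}\xi .
$$
*If $\theta$ is a fixed interior point and $\lambda_{\min}(G)\to\infty$, then $\mathcal I_n(\theta)^{1/2}(\hat\theta-\theta)\Rightarrow\mathcal N(0,I)$.*

**Proof idea.** Theorem 4.1 follows from Proposition 3.3 and a net. For Theorem 4.2 we bound the error conditionally on the design, and then show that the conditional information matrix is rarely much smaller than its mean. See Appendices A.5 and A.6.

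With $(\sigma_a^2,\sigma_u^2)$ fixed, $K_{\rm mix}$ is a mixture of the constant, arcsine, linear and ReLU kernels. Up to normalization, its coefficients are $\sigma_b^2$, $\sigma_v^2w$, $\sigma_v^2(1-w)\alpha$ and $\sigma_v^2(1-w)(1-\alpha)^2$. On a box of these coefficients and the nugget, one explicit $5\times5$ matrix therefore determines which linear combinations can be learned, and at what rate.

### 4.3 The rank needed by a low-rank model

Let $\tau=1$ and $K(x,x)\le B$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$. Let $\mathcal L_r$ be the class of models $(K',\tau')$ in which $K'$ has rank at most $r$ and $K'(x,x)+\tau'(x)\le1+B$. It contains the Nyström models with $r$ anchors chosen before the $n$ inputs, with or without the usual diagonal correction [18].

**Proposition 4.3 (Best low-rank model).** *Put $t_r=\sum_{j>r}(n\lambda_j)^2/(1+n\lambda_j)$. For some $c_B>0$ depending only on $B$,*
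$$
c_B\,t_r\le\inf_{P'\in\mathcal L_r}J(P,P')\le t_r/2 .
$$

The proof is in Appendix A.7. Vanishing divergence is thus achievable exactly when $n^2\sum_{j>r}\lambda_j^2\to0$. The guarantees of [5, 6], for other approximations, are expressed through the trace tail $n\sum_{j>r}\lambda_j$.

For the bias-free ReLU kernel on the sphere of $\mathbb R^d$ with $d\ge2$ fixed, $\lambda_j\asymp j^{-(d+2)/(d-1)}$ [3]. The condition becomes $r\gg n^{2(d-1)/(d+5)}$, which allows a sublinear rank exactly when $d\le6$.

## 5 Conclusion

For bounded kernels with Gaussian noise and i.i.d. inputs, practical identifiability is governed by the functional (1). It depends only on the models, the input law and $n$, so it can be studied before any response is collected.

The results have limitations. The lower bound deteriorates when the posterior variance is much larger than the noise, and noiseless data are excluded. The estimation results concern well-specified models and global maximizers of the exact posterior. Networks enter only through their GP limits. Non-Gaussian likelihoods are a natural next case.

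## A Technical details and proofs

### A.1 Upper bound in Theorem 2.1 and proof of Proposition 3.4

We work with unit noise variances. At the same inputs, generate
$$
y_i=f(x_i)+\varepsilon_i,\qquad y_i'=f'(x_i)+\varepsilon_i'
$$
from the two references, with $X,f,\varepsilon,f',\varepsilon'$ independent. A bounded function on $\mathcal X^2$ also denotes its integral operator, and a bounded function on $\mathcal X$ its multiplication operator. Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$.

For a bounded operator $A$, define the trace-class operator
$$
L(A)=n^2TAT'+nAT'+nTA=(I+nT)A(I+nT')-A .
$$
For bounded $A,\tilde A$, independence of $f$ and $f'$ gives
$$
\operatorname{tr}\big(A^*L(\tilde A)\big)
=n^2\mathbb E\langle f,Af'\rangle\langle f,\tilde Af'\rangle
+n\mathbb E\langle Af',\tilde Af'\rangle+n\mathbb E\langle A^*f,\tilde A^*f\rangle. \tag{3}
$$

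Set $a_0=nR\Delta R'$. Then $a_0+L(a_0)=n\Delta$ at every point of $\mathcal X^2$, and
$$
D_n^2=\langle a_0,n\Delta\rangle+n\|\rho\|^2,\qquad \rho(x)=\delta(x)+a_0(x,x)/n .
$$
Define
$$
\begin{aligned}
\Xi_0={}&n\langle f,a_0f'\rangle+\sum_i\varepsilon_i(a_0f')(x_i)+\sum_i\varepsilon_i'(a_0^*f)(x_i)\\
&+\sum_i\rho(x_i)\varepsilon_i\varepsilon_i'+\frac1n\sum_{i\ne j}a_0(x_i,x_j)\varepsilon_i\varepsilon_j' .
\end{aligned}
$$
The first three terms contribute $L(a_0)(x_i,x_j)/n$ to $\mathbb E[\Xi_0y_iy_j'\mid X]$. The last two contribute $a_0(x_i,x_j)/n$ if $i\ne j$, and $\rho(x_i)$ if $i=j$. In both cases the total is $\Gamma_{ij}$.

Given $X$, the variable $\Xi_0$ is bilinear in the independent Gaussian families $(f,\varepsilon)$ and $(f',\varepsilon')$. Its conditional expectation given $y,y'$ is therefore bilinear in $y,y'$. By the covariances just computed, it equals $y^\top C^{-1}\Gamma C'^{-1}y'$, whose conditional second moment is $F(X)$. Thus
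$$
\mathbb EF=\mathbb E\big(\mathbb E[\Xi_0\mid X,y,y']\big)^2\le\mathbb E\,\Xi_0^2. \tag{4}
$$
The summands of $\Xi_0$ are orthogonal given $X$. By (3),
$$
\mathbb E\,\Xi_0^2=\langle a_0,L(a_0)\rangle+n\|\rho\|^2+(1-1/n)\|a_0\|^2\le D_n^2 .
$$

Identity (4) holds for any design independent of the Gaussian variables. Moreover, $\mathbb E[\Xi_0^2\mid X]$ has the form $c+\sum_ig_1(x_i)+\sum_{i\ne j}g_2(x_i,x_j)$ with $c,g_1,g_2\ge0$ and $c+n\int g_1+n^2\iint g_2=D_n^2$. Under the assumptions of Proposition 3.4, its mean is at most $\gamma D_n^2$. ∎

### A.2 Lower bound in Theorem 2.1

**Step 1 (a leverage bound).** Let $\ell(x)=\langle\varphi(x),(I+n\Sigma)^{-1}\varphi(x)\rangle$, and define $\ell'$ likewise. We have
$$
v_m(x)=\Big\langle\varphi(x),\Big(I+\sum_{i\le m}\varphi(x_i)\otimes\varphi(x_i)\Big)^{-1}\varphi(x)\Big\rangle .
$$
Operator convexity of the inverse and $m\le n$ give $\ell(x)\le\mathbb Ev_m(x)$. Hence
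$$
\ell,\ \ell'\le p\qquad\mu\text{-almost everywhere}. \tag{5}
$$

**Step 2 (the companion form).** Put
$$
a_1=R\rho R'-\rho=-S\rho-\rho S'+S\rho S',\qquad a=a_0+a_1,\qquad A=a+\rho .
$$
The operator $a_1$ is trace class and has a bounded kernel. Since $a_1+\rho=R\rho R'$, we have $L(a_1+\rho)=-a_1$. Therefore $L(A)+a=n\Delta$. Define
$$
\begin{aligned}
\Xi={}&n\langle f,Af'\rangle+\sum_i\varepsilon_i(Af')(x_i)+\sum_i\varepsilon_i'(A^*f)(x_i)\\
&+\sum_i\rho(x_i)\varepsilon_i\varepsilon_i'+\frac1{n-1}\sum_{i\ne j}a(x_i,x_j)\varepsilon_i\varepsilon_j',
\end{aligned}
$$
and $N^2=\operatorname{tr}(A^*L(A))+\|a\|^2+n\|\rho\|^2$. By (3),
$$
\mathbb E\,\Xi_0\Xi=\langle a_0,L(A)+a\rangle+n\|\rho\|^2=D_n^2,\qquad
\mathbb E\,\Xi^2\le\frac n{n-1}N^2. \tag{6}
$$

Expand $N^2$ using $A=a_0+(a_1+\rho)$ and $a=a_0+a_1$. The cross term is $2\langle a_0,-a_1+a_1\rangle=0$, so
$$
N^2=D_n^2-\operatorname{tr}(\rho a_1)
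=D_n^2+n\int\rho^2(\ell+\ell')\,d\mu-\operatorname{tr}(\rho S\rho\,S').
$$
Both $\rho S\rho$ and $S'$ are positive, so the last trace is nonnegative. By (5),
$$
N^2\le(1+2p)D_n^2. \tag{7}
$$

**Step 3 (an observable statistic).** Split the indices into four blocks of size at least $m$. To each unordered pair $\{i,j\}$ assign two distinct blocks containing neither index. There are at most six different assignments.

Let $\hat f$ be the posterior mean of $f$ given $m$ observations $(x_k,y_k)$ from the lower-numbered assigned block. Let $\hat f'$ be that of $f'$ given $m$ observations $(x_k,y_k')$ from the other. Both are zero if $m=0$. We suppress their dependence on $\{i,j\}$.

Put $e=f-\hat f$ and $e'=f'-\hat f'$. Then $(f,e)$ is independent of $(f',e')$, and $\mathbb Ee(x)^2,\ \mathbb Ee'(x)^2\le p$ for almost every $x$.

With $\mathsf d_x$ the unit mass at $x$, define
$$
W_i=\hat f\mu+(y_i-\hat f(x_i))\,\mathsf d_{x_i},\qquad
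W_j'=\hat f'\mu+(y_j'-\hat f'(x_j))\,\mathsf d_{x_j},
$$
$$
U=\frac1{n-1}\sum_{i\ne j}\Big[\iint a\,dW_i\,dW_j'
+\langle\hat f,\rho\hat f'\rangle+\rho(x_i)\big(y_iy_i'-\hat f(x_i)\hat f'(x_i)\big)\Big].
$$
The statistic $U$ is a function of $(X,y,y')$.

Let $\Pi_i$ subtract from an expression its $\mu$-integral in $x_i$. We have
$$
W_i=f\mu+\varepsilon_i\mathsf d_{x_i}+\big(e(x_i)\mathsf d_{x_i}-e\mu\big),\qquad
ff'-\hat f\hat f'=ef'+fe'-ee' .
$$
Expanding gives $U=\Xi+E_1+E_2$, where
$$
E_1=\frac1{n-1}\sum_{i\ne j}\Pi_i\big[(e\cdot Af'+e'\cdot A^*f-\rho\,ee')(x_i)\big]
$$
and, with $a_{ij}=a(x_i,x_j)$,
$$
E_2=\frac1{n-1}\sum_{i\ne j}\Big(\varepsilon_j'\Pi_i[e(x_i)a_{ij}]+\varepsilon_i\Pi_j[a_{ij}e'(x_j)]+\Pi_i\Pi_j[e(x_i)a_{ij}e'(x_j)]\Big).
$$
To obtain $E_1$ we exchanged $i$ and $j$ in the term $\Pi_j[(e'\cdot a^*f)(x_j)]$. This is allowed because the assignment depends only on the unordered pair.

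**Step 4 (orthogonality).** Each term of $E_1$ and $E_2$ has an index $k$ such that the term is centered in $x_k$ and does not involve $(\varepsilon_k,\varepsilon_k')$. After integration over $(\varepsilon_k,\varepsilon_k')$, neither $\Xi$ nor $\Xi_0$ depends on $x_k$. Hence $E_1+E_2$ is orthogonal to both $\Xi$ and $\Xi_0$.

**Step 5 (size of the error).** Split each sum into six groups according to the assignment. Cauchy–Schwarz over the groups costs a factor $6$. Within a group, condition on $f,f'$ and the two assigned blocks.

In $E_1$, the terms with different $i$ are then independent and centered. For each $i$, the weights that it receives in the six groups are nonnegative and sum to one. Consequently,
$$
\mathbb EE_1^2\le6n\,\mathbb E\|e\cdot Af'+e'\cdot A^*f-\rho\,ee'\|^2
\le18n\big(p\,\mathbb E\|Af'\|^2+p\,\mathbb E\|A^*f\|^2+p^2\|\rho\|^2\big).
$$

In $E_2$, the $(i,j)$ summand integrates to zero over $(x_i,\varepsilon_i,\varepsilon_i')$, and also over $(x_j,\varepsilon_j,\varepsilon_j')$. Within a group, summands with different unordered pairs are therefore orthogonal. The three parts of a summand are orthogonal too, and their second moments total at most $(2p+p^2)\|a\|^2$. Thus
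$$
\mathbb EE_2^2\le6\cdot2\cdot\frac{n(n-1)}{(n-1)^2}(2p+p^2)\|a\|^2\le24(2p+p^2)\|a\|^2 .
$$
By (3), the two bounds involve different nonnegative parts of $N^2$. Therefore
$$
\mathbb E(E_1+E_2)^2\le(96p+48p^2)N^2 .
$$

**Step 6 (conclusion).** By (6), (7) and Steps 4 and 5, $\mathbb E\,\Xi_0U=D_n^2$ and
$$
\mathbb EU^2\le\frac n{n-1}(1+96p+48p^2)(1+2p)D_n^2\le\kappa_nD_n^2 .
$$
Since $U$ is observable, (4) and Cauchy–Schwarz give $D_n^4\le\mathbb EF\cdot\kappa_nD_n^2$. ∎

### A.3 Removing one observation

Let $Z$ be a bounded function of independent variables $x_1,\dots,x_n$, and let $Z_i\le Z$ not depend on $x_i$. We use three results from [4, Theorems 3.1, 6.7 and 6.6].

- **(C1)** $\operatorname{Var}Z\le\mathbb E\sum_i(Z-Z_i)^2$.
- **(C2)** If $\sum_i(Z-Z_i)^2\le v$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}$ for $t>0$.
- **(C3)** With $\phi(t)=e^t-t-1$, for every real $\lambda$,
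$$
\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Z}\le\sum_i\mathbb E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_i))\big].
$$

**Lemma A.1.** *Let both references satisfy $K(x,x)\le B\tau(x)$, and put $b=10(1+B)^2$. Let $F_i$ be $F$ computed without observation $i$, and let $H=C^{-1/2}\Gamma C'^{-1/2}$. Then*
$$
0\le F-F_i\le b\|H\|_{\rm op}^2,\qquad\sum_i(F-F_i)\le bF .
$$
*If $\|H\|_{\rm op}\le t$ for every $X$, then*
$$
\mathbb E\exp\Big(-\frac F{bt^2}\Big)\le\exp\Big(-\frac{\mathbb EF}{b(1+b)t^2}\Big). \tag{8}
$$

*Proof.* Normalize the noises, which preserves the singular values of $H$. Then $C,C'\succeq I$, and their diagonal entries are at most $1+B$. We have
$$
F=\max_V\big\{2\operatorname{tr}(V^\top\Gamma)-\|C^{1/2}VC'^{1/2}\|_{\rm HS}^2\big\},
$$
attained at $V=C^{-1}\Gamma C'^{-1}$. The quantity $F_i$ is the same maximum over matrices whose $i$th row and column vanish. Deleting that row and column from the maximizer gives
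$$
0\le F-F_i\le\big\|C^{1/2}\big(\mathbf e_i\mathbf e_i^\top V+V\mathbf e_i\mathbf e_i^\top-V_{ii}\mathbf e_i\mathbf e_i^\top\big)C'^{1/2}\big\|_{\rm HS}^2 .
$$
Put $\alpha_i^2=(VC'V^\top)_{ii}$ and $\tilde\alpha_i^2=(V^\top CV)_{ii}$. Since $|V_{ii}|\le\alpha_i$, the right side is at most
$$
(1+B)^2(2\alpha_i+\tilde\alpha_i)^2\le5(1+B)^2(\alpha_i^2+\tilde\alpha_i^2).
$$
Now $VC'V^\top=C^{-1/2}HH^\top C^{-1/2}$, so $\alpha_i^2\le\|H\|_{\rm op}^2$ and $\sum_i\alpha_i^2\le F$. The same holds for $\tilde\alpha_i$. This proves the first two claims.

For (8), let $Z=F/(bt^2)$ and $\psi(s)=-\log\mathbb Ee^{-sZ}$. The decrements of $Z$ lie in $[0,1]$ and sum to at most $bZ$. Since $\phi(u)\le u^2$ on $[0,1]$, (C3) with $\lambda=-s$ gives $\psi-s\psi'\le bs^2\psi'$ for $0<s\le1$. Hence $\psi(s)(1+bs)/s$ is nondecreasing. Its limit at zero is $\mathbb EZ$, so $\psi(1)\ge\mathbb EZ/(1+b)$. ∎

### A.4 Proofs of Proposition 3.3 and Theorem 3.2

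Let $\eta_j\in(-1,1)$ be the eigenvalues of $(C+C')^{-1}(C-C')$. The Gaussian affinity formula gives
$$
\int\sqrt{dP\,dP'}=\mathbb E\prod_j(1-\eta_j^2)^{1/4}. \tag{9}
$$

**Proposition 3.3.** With both references equal to the sum model, the matrix functional is $\bar F=\sum_j\eta_j^2$, and $\|H\|_{\rm op}\le1$. The product in (9) lies between $1-\bar F$ and $e^{-\bar F/4}\le e^{-\bar F/b}$. Apply (8) and Theorem 2.1, with $p\le B$. ∎

**Theorem 3.2.** Now take the two models as references. Then $F=\sum_j4\eta_j^2/(1-\eta_j^2)$, so $\prod_j(1-\eta_j^2)^{-1}\ge1+F/4$. By (9),
$$
1-\mathrm{TV}(P,P')\le\int\sqrt{dP\,dP'}\le\mathbb E(1+F/4)^{-1/4}. \tag{10}
$$

**Step 1 (one observation has a bounded effect).** Fix $X$. Let $\hat y,s$ and $\hat y',s'$ be the conditional means and variances of $y_i$ given the other responses, under the two models. The chain rule for divergences gives
$$
F-F_i=\frac{\mathbb E_P(y_i-\hat y')^2}{s'}+\frac{\mathbb E_{P'}(y_i-\hat y)^2}{s}-2 .
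$$
Each generalized eigenvalue $\nu$ of the two covariance matrices without observation $i$ satisfies $\nu+\nu^{-1}-2\le F_i$. Hence
$$
\mathbb E_P\hat y'^2\le(2+F_i)\mathbb E_{P'}\hat y'^2\le(2+F_i)C_{ii}' .
$$
Since $s'\ge\tau'(x_i)$, the first fraction is at most $2\beta(3+F_i)$. So is the second, by symmetry. Therefore $1+F\le13\beta(1+F_i)$.

**Step 2 (concentration).** Let $Z=\log(1+F)$ and $Z_i=\log(1+F_i)$. Step 1 gives
$$
0\le Z-Z_i\le\min\Big\{\log(13\beta),\ 13\beta\,\frac{F-F_i}{1+F}\Big\}.
$$
By Lemma A.1 with $1+B=\beta$, we get $\sum_i(Z-Z_i)^2\le130\beta^3\log(13\beta)$. Then (C1) and (C2) yield
$$
\operatorname{Var}Z\le C_\beta,\qquad\mathbb E(1+F)^2\le C_\beta e^{2\mathbb EZ}. \tag{11}
$$

**Step 3 (the three cases).** The factors $\kappa_n$ are bounded. If $D_n\to\infty$, then $\mathbb EF\to\infty$. By (11), $\mathbb EZ\to\infty$ and $F\to\infty$ in probability. By (10), $\mathrm{TV}\to1$.

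If $D_n$ is bounded, both divergences are bounded by (2). For any event $E$ we have $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. This and the symmetric inequality give mutual contiguity. Contiguity excludes separation along any subsequence, so the converses in parts 2 and 3 follow by passing to subsequences.

If $D_n\to0$, Pinsker's inequality gives $\mathrm{TV}\to0$. Conversely, if $\mathrm{TV}\to0$, then $F\to0$ in probability by (10). The variance bound in (11) makes $\mathbb EZ$ bounded, and the second bound then makes $F$ uniformly integrable. Thus $\mathbb EF\to0$ and $D_n\to0$. ∎

### A.5 Proof of Theorem 4.1

By Markov's inequality, $|y|^2\le2\beta n^2$ with probability at least $1-1/n$. We have $C_{\theta'}\succeq I$ and $\|C_{\theta'}-C_{\theta''}\|_{\rm op}\le2n\Lambda|\theta'-\theta''|$. On that event, the log-likelihood is therefore $3\beta\Lambda n^3$-Lipschitz.

The set $\Theta_t=\{\theta':\bar D_n^2(P_{\theta'},P_\theta)>t\}$ contains a net of mesh $(3\beta\Lambda n^3)^{-1}$ with at most $(1+6\beta\Lambda^2n^3)^q$ points. If $\hat\theta\in\Theta_t$, some net point has likelihood ratio at least $1/(e\Lambda)$ against $\theta$.

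Apply Markov's inequality to the square root of this ratio. By Proposition 3.3, each net point does so with probability at most $\sqrt{e\Lambda}\,e^{-c_\beta t}$. For $t=C_\beta q\log(n\Lambda)$ with $C_\beta$ large, the union has probability at most $1/n$.

The converse follows from Proposition 3.3 and $\mathrm{TV}^2\le1-\big(\int\sqrt{dP\,dP'}\big)^2\le2\bar D_n^2$. ∎

### A.6 Proof of Theorem 4.2

Constants denoted $c$ or $c_k$, and those implied by $\lesssim$ and $\asymp$, depend only on $M,\theta_\pm,\pi$. Let $C(u)=u_0I+\sum_mu_m[K_m(x_i,x_j)]$ and $C_*=C(\theta_*)$. Define the symmetric matrix $Q_X$ by
$$
|u|_X^2=u^\top Q_Xu=\|C_*^{-1/2}C(u)C_*^{-1/2}\|_{\rm HS}^2,
$$
and let $Q=\mathbb EQ_X$. Theorem 2.1 gives $Q\asymp G$ in the semidefinite order. All matrices $C(\theta)$, $\theta\in\Theta$, are comparable within a factor $\theta_+/\theta_-$.

**Step 1 (lower bound).** For $\xi\ne0$, put $V=\xi^\top(I+G)^{-1}\xi$ and $u=\epsilon V^{-1/2}(I+G)^{-1}\xi$. Then $|u|^2+u^\top Gu=\epsilon^2$ and $\xi^\top u=\epsilon\sqrt V$. For a small constant $\epsilon$, we have $\theta_*+u\in\Theta$ and $J(P_{\theta_*},P_{\theta_*+u})\lesssim\epsilon^2$. Le Cam's two-point bound gives a minimax risk $\gtrsim V$.

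**Step 2 (conditional error).** Fix $X$ and the true $\theta$. For $\theta+u\in\Theta$, put
$$
z=C(\theta)^{-1/2}y,\qquad H_u=C(\theta)^{-1/2}C(u)C(\theta)^{-1/2},\qquad N_u=I-(I+H_u)^{-1}.
$$
Twice the log-likelihood ratio is
$$
W(u)-\big[\log\det(I+H_u)-\operatorname{tr}N_u\big],\qquad W(u)=z^\top N_uz-\operatorname{tr}N_u. \tag{12}
$$
The spectrum of $I+H_u$ lies in a fixed compact subset of $(0,\infty)$. Hence the bracket is at least $c|u|_X^2$, and $\|N_u-N_{u'}\|_{\rm HS}\lesssim|u-u'|_X$.

Take $k=M+4$. The $L^k$ norm of a centered Gaussian quadratic form is bounded by a constant times the Hilbert–Schmidt norm of its matrix. So $\|W(u)-W(u')\|_{L^k}\lesssim|u-u'|_X$, and $W(0)=0$. Chain over nets of mesh $2^{-j}t$, which have $O(2^{j(M+1)})$ points. This gives
$$
\Big\|\sup_{|u|_X\le t}|W(u)|\Big\|_{L^k}\lesssim t\sum_{j\ge0}2^{-j}2^{j(M+1)/k}\lesssim t .
$$

The error $\hat u=\hat\theta-\theta$ satisfies $W(\hat u)\ge c|\hat u|_X^2-2\log(\max\pi/\min\pi)$. Therefore $\mathbb P(t<|\hat u|_X\le2t\mid X)\lesssim t^{-k}$ for $t$ above a constant. Summing over dyadic $t$ gives $\mathbb E[|\hat u|_X^2\mid X]\lesssim1$.

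**Step 3 (from the design to its law).** Put $Y=(I+Q)^{-1/2}(I+Q_X)(I+Q)^{-1/2}$, so that $\mathbb EY=I$. Fix $u\ne0$ and let $s=u^\top(I+Q)u/|u|^2$. Inequality (8) applies with $t=|u|/\theta_-$ and gives, for constants $c_1>c_2>0$,
$$
\mathbb E\exp\big(-c_1u^\top(I+Q_X)u/|u|^2\big)\le e^{-c_2s}.
$$
The event $u^\top(I+Q_X)u\le\epsilon\,u^\top(I+Q)u$ is empty unless $s\ge1/\epsilon$. For small $\epsilon$, its probability is thus at most $e^{-c_2/(2\epsilon)}$. Equivalently, $\mathbb P(v^\top Yv\le\epsilon)\le e^{-c_2/(2\epsilon)}$ for every unit vector $v$.

Outside an event of probability $(M+1)\epsilon^2$, we have $\operatorname{tr}Y\le\epsilon^{-2}$. In that case $\lambda_{\min}(Y)\le\epsilon/4$ forces $v^\top Yv\le\epsilon$ at some point of a fixed $\epsilon^{3/2}/2$-net of the unit sphere. A union bound gives $\mathbb P(\lambda_{\min}(Y)\le\epsilon/4)\lesssim\epsilon^2$. Hence $\mathbb E\lambda_{\min}(Y)^{-1}\lesssim1$, and Step 2 yields
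$$
\mathbb E\,\hat u^\top(I+Q)\hat u\le\mathbb E\frac{|\hat u|^2+|\hat u|_X^2}{\lambda_{\min}(Y)}\lesssim1. \tag{13}
$$
Cauchy–Schwarz and $Q\asymp G$ give the upper bound on the risk.

**Step 4 (normality).** Redefine $Q_X$ with $\theta$ in place of $\theta_*$, so that $Q=2\mathcal I_n$ and $\lambda_{\min}(Q)\to\infty$. By (C1) and Lemma A.1, $\operatorname{Var}(u^\top Q_Xu)\lesssim|u|^2u^\top Qu$. Thus $Q^{-1/2}Q_XQ^{-1/2}\to I$ in probability.

Let $u=\mathcal I_n^{-1/2}h$, with $h$ in a fixed ball. Uniformly in $h$, $\|H_u\|_{\rm op}\to0$ and $\|H_u\|_{\rm HS}^2=2|h|^2+o_P(1)$. The bracket in (12) is therefore $|h|^2+o_P(1)$.

On this ball, $N_u-H_u=-H_u^2(I+H_u)^{-1}$ has Lipschitz constant $o_P(1)$ in Hilbert–Schmidt norm. The chaining bound then gives, uniformly,
$$
W(u)=z^\top H_uz-\operatorname{tr}H_u+o_P(1)=2h^\top\zeta_n+o_P(1),
$$
where $\zeta_n$ is the normalized score. Diagonalizing $H_u$ and applying Lyapunov's theorem conditionally on $X$ shows that $\zeta_n\Rightarrow\mathcal N(0,I)$.

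Since $\pi$ is continuous, the log-posterior ratio equals $h^\top\zeta_n-|h|^2/2+o_P(1)$ uniformly on balls. Its maximizer is tight by (13), so it equals $\zeta_n+o_P(1)$. ∎

### A.7 Proof of Proposition 4.3

In both directions we use the references $(K,1)$ and $(K',1)$, with perturbation $(K-K',1-\tau')$. Note that $F$ decreases when a reference covariance increases.

For the upper bound, let $\Pi$ project onto $r$ leading eigenvectors of $\Sigma$. Take
$$
K'(x,z)=\langle\varphi(x),\Pi\varphi(z)\rangle,\qquad
\tau'(x)=1+\langle\varphi(x),(I+n\Sigma)^{-1}(I-\Pi)\varphi(x)\rangle .
$$
This model belongs to $\mathcal L_r$. Since $\tau'(x)-1=(R\Delta R')(x,x)$, we have $\rho=0$ and $D_n^2=t_r$. As $\tau'\ge1$, it follows that $2J\le\mathbb EF\le t_r$.

For the lower bound, take any model in $\mathcal L_r$. Its covariance is at most $(1+B)([K'(x_i,x_j)]+I)$. Hence
$$
2J\ge\frac{\mathbb EF}{1+B}\ge\frac{D_n^2}{(1+B)\kappa_n},\qquad\text{with }p\le1+B .
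$$
Let $\Pi'$ project onto $\ker T'$, which has codimension at most $r$. Then $R'^{1/2}\Pi'=\Pi'$ and $\Delta\Pi'=T\Pi'$. By Ky Fan's principle,
$$
D_n^2\ge\operatorname{tr}\big(\Pi'\,n^2T^2(I+nT)^{-1}\,\Pi'\big)\ge t_r .
$$
This proves the lower bound. ∎
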